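# Metric Graph Reconstruction at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a data set gives the distances of a metric graph to within $\varepsilon$, up to a scale $R$, and that the shortest edge of the graph has length $b$. Aanjaneya et al. recover the graph up to homeomorphism when $b>120\varepsilon$ and $R>30\varepsilon$. We give a polynomial-time algorithm that needs only $b>6\varepsilon$ and $R\ge5\varepsilon$, and we prove that no algorithm can lower the constant 6. We also show that graphs with long enough edges can be recovered exactly when $R>\varepsilon$, and we reduce the distortion of the reconstructed metric.

**Categories and Subject Descriptors:** F.2.2, geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** Metric graph, reconstruction, sharp threshold, covering space

## 1. INTRODUCTION

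### Motivation

Road maps, fault systems and vascular networks are usually observed through finitely many points whose distances are inexact, and are meaningful only between nearby points. One wants to read off the junctions, dead ends and loops of the network, that is, its homeomorphism type. Features much smaller than the noise are lost, and features much larger than it survive. This paper locates the transition.

### Reconstruction Problem

We use the model of Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov [1]. The input is an $(\varepsilon,R)$-approximation of an unknown metric graph with shortest edge $b$. Their Topological Reconstruction Theorem requires a parameter $r$ with $15\varepsilon/2<r<R/4$ and $b>16r$. It therefore applies only when $b>120\varepsilon$ and $R>30\varepsilon$.

### Results

For every $R\ge5\varepsilon$, the threshold for reconstruction is $b=6\varepsilon$. Above it, a polynomial-time algorithm recovers the graph. Below it, two non-homeomorphic graphs can produce the same input.

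For $R=(1+1/k)\varepsilon$ with $k$ a positive integer, the threshold for graphs without loops is $b=(4k+2)\varepsilon$, and $b>(4k+4)\varepsilon$ suffices for all graphs. For $R\le\varepsilon$, no lower bound on $b$ suffices. These results are theoretical: the exponent of the running time is large, and we report no experiments.

### Related Work

To our knowledge, [1] gives the best previous homeomorphism guarantee in this model. Lecci, Rinaldo and Wasserman [8] analyze the same algorithm for embedded graphs, and Zhao et al. [13] adapt it to point clouds obtained from diffusion models. Both assume a regular Euclidean embedding. Chazal and Sun [3] approximate the metric by a Reeb graph, and Majhi [10] recovers the homotopy type from a Rips-Vietoris complex. Neither conclusion determines the homeomorphism type.

The closest sharp result is due to Rodríguez Martín [11]. It implies that two graphs with a common global $\varepsilon$-approximation have isomorphic fundamental groups if their cycles are longer than $8\varepsilon$. A circle and a tree show that 8 is optimal for a condition on cycles alone. To get below 8, we must use the length of the other edges to tell a short loop from a dead end.

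Several of our tools are borrowed. Covers that keep only small cycles closed go back to Sormani and Wei [12], and our Lemma 3 is a discrete relative of the arguments in [11, 12]. Diestel et al. [4] decompose a graph by splitting such a cover and projecting the result. Recovering a tree from the partitions of its leaves is Buneman's method [2]. Our swaps are a version of the invertible pairs of Feder et al. [5]. Our first lower bound folds a circle onto an interval with distortion one third of its length, a value known from the comparison of these two spaces [7].

## 2. PRELIMINARIES

*Definition 1.* A *correspondence* between metric spaces $X$ and $Y$ is a set $C\subset X\times Y$ that projects onto both factors. The space $Y$ is an *$(\varepsilon,R)$-approximation* of $X$ if some correspondence satisfies, for all $(x,y),(x',y')\in C$,
$$\min(d_X(x,x'),d_Y(y,y'))\le R\ \Longrightarrow\ |d_X(x,x')-d_Y(y,y')|\le\varepsilon .$$

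*Definition 2.* A *metric graph* is a finite connected graph with at least one edge and positive edge lengths, equipped with its path metric. Parallel edges are allowed. A *loop* is an edge whose two endpoints coincide, and a *leaf* is a vertex of degree 1. Vertices of degree 2 are suppressed, except that a circle is regarded as a loop at one vertex.

Balls are closed. A set of vertices of a graph is identified with the subgraph it induces. Homotopy *modulo* a family of loops means homotopy after a disc has been glued to each of them. The *reduced length* of a path is the least length of a path homotopic to it with the same endpoints.

Besides elementary covering space theory, we use one external result. The Lovász number $\vartheta(H)$ of a finite graph $H$ lies between its independence number and the least number of cliques covering its vertices [9]. It can be computed to within $1/3$ in polynomial time [6].

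## 3. PROBLEM DEFINITION

We are given a finite metric space $Y$ that is an $(\varepsilon,R)$-approximation of a metric graph $X$ with shortest edge $b$. As in [1], we are also given a scale parameter $r$. Here $r$ is simply an upper bound on the noise, and the best guarantees are obtained with $r=\varepsilon$. The task is to output a graph $\hat X$ homeomorphic to $X$, and then to estimate its edge lengths. We do not need the additional chain condition $(\star)$ that [1] imposes on $Y$.

We consider two settings, both with $r\ge\varepsilon$. The algorithm is told which one applies.

- **(A)** $R\ge5r$ and $b>6r$. In this setting we put $k=1$.
- **(B)** For a given integer $k\ge1$, we have $R\ge(1+1/k)r$ and $b>(4k+2)r$, and every loop is longer than $(4k+4)r$.

## 4. OVERVIEW OF ALGORITHM AND GUARANTEES

Near the threshold, estimates of two adjacent vertices may almost coincide, so we do not cluster them by distance. We recognize a vertex by what it separates. After unrolling the cycles of the data, we delete a small neighborhood of a point and record how the extremities of the unrolled space fall apart. The finest partitions obtained in this way are those of the true vertices.

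Some short loops cannot be unrolled, and these are located and counted separately. The terms used in Algorithm 1 are defined in Section 5.

**Algorithm 1** Reconstruction from finest partitions

**Require:** A finite metric space $Y$, a scale $r$, and the setting.
**Ensure:** A graph $\hat X$.

```
UNROLLING THE DATA
  Build the graph G joining points at distance at most r.
  Compute the sets N(y) and the cells, which define a cover of G.
LOCATING LEAVES AND LOOPS
  Choose a maximal disjoint family of minimal leaf caps.
    Their centers are the leaf terminals.
  In setting (A), group the centers of the minimal loop caps.
    Choose one loop terminal per group, and count the group's loops.
RECONSTRUCTING THE GRAPH STRUCTURE
  For each y, partition the ends and terminals of the cover
    by deleting a lift of N(y).
  Create a vertex for each finest partition with at least three
    classes, up to deck transformations.
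  Join complementary classes by edges. Attach leaves and loops.
RECONSTRUCTING THE METRIC (under the hypotheses of Theorem 3)
  Measure each edge by a lightest sequence of hops across it.
```

**THEOREM 1 (TOPOLOGICAL RECONSTRUCTION).** *If $\varepsilon\le r\le R/5$ and $b>6r$, then $\hat X$ is homeomorphic to $X$, and it is computed in time polynomial in $|Y|$.*

**THEOREM 2 (RECONSTRUCTION FROM SHORT DISTANCES).** *The same conclusion holds in setting (B), for each fixed $k$.*

**THEOREM 3 (METRIC RECONSTRUCTION).** *Let $r\ge\varepsilon$, and let $\rho$ be given with $2r\le\rho\le R$ and $2\rho+4r<b$. Put $\mu=(\rho+r)/(\rho-r)$. In polynomial time we can assign lengths to the edges of $\hat X$ so that some homeomorphism $\phi:X\to\hat X$ satisfies*
$$d_X(x,x')\le d_{\hat X}(\phi(x),\phi(x'))\le\Big(\mu+\frac{(6\mu+8)r}{b}\Big)d_X(x,x').$$

Take $r=\varepsilon$ and $\rho$ nearly as large as allowed. To first order, the distortion is then at most $1+18\varepsilon/b+2\varepsilon/R$. The ratio of the two bounds in [1, Theorem 2] is at least $1+33\varepsilon/b+4\varepsilon/R$.

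**THEOREM 4 (LOWER BOUNDS).** *In each of the following cases, some finite metric space is an $(\varepsilon,R)$-approximation of two non-homeomorphic metric graphs whose edges all have length at least $b$:*

*i) $b<6\varepsilon$, with $R$ arbitrary;*

*ii) $R>\varepsilon$ and $b<2\varepsilon(R+\varepsilon)/(R-\varepsilon)$;*

*iii) $R\le\varepsilon$, with $b$ arbitrary.*

*In cases ii) and iii) both graphs are trees.*

Case i) shows that the constant 6 is optimal. At $R=(1+1/k)\varepsilon$, the bound in ii) is $(4k+2)\varepsilon$, which matches Theorem 2 for graphs without loops.

## 5. ANALYSIS AND PROOFS

We rescale so that $r=1$ and put $\lambda=2k+1$. Thus $b>2\lambda$, and $\lambda=3$ in setting (A). A quantity is *bounded* if it is at most a constant depending only on $k$. This section proves correctness, and Appendix A bounds the running time.

Replace the correspondence $C$ by its closure. We write $x\sim y$, and call $x$ and $y$ *partners*, if $(x,y)\in C$. For $x\sim y$ and $x'\sim y'$ we still have
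$$\begin{aligned}d_X(x,x')<R&\ \Longrightarrow\ d_Y(y,y')\le d_X(x,x')+1,\\ d_Y(y,y')\le R&\ \Longrightarrow\ d_X(x,x')\le d_Y(y,y')+1.\end{aligned}\tag{1}$$
For $S\subset X$, let $Y(S)$ be the set of partners of points of $S$.

### 5.1 Cutting the data at a point

Let $G$ be the graph on $Y$ that joins points at distance at most 1. For $y\in Y$, consider the points reachable from $y$ by at most $k$ jumps, each of $d_Y$-length at most $1+1/k$. Let $N(y)$ be the component of $y$ in the subgraph of $G$ induced by these points.

For the analysis, choose a partner $f(y)$ of each $y$. Extend $f$ to a map $G\to X$ by sending edges to shortest paths. The *image* of a walk or a subgraph always means its image under $f$.

**LEMMA 1.** *Let $x\sim y$.*

*a) Partners of equal or adjacent points of $G$ are at distance at most 2.*

*b) If $S\subset X$ is connected, then so is $Y(S)$.*

*c) $Y(B(x,1))\subset N(y)$, and all partners of points of $N(y)$ lie in $B(x,\lambda)$.*

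*d) The partners of a component of $X\setminus B(x,\lambda)$ lie in one component of $G-N(y)$. The partners and the image of a component of $G-N(y)$ lie in one component of $X\setminus\{x\}$.*

PROOF. Part a) follows from (1). For b), the partner sets of the points of $Y(S)$ form a finite closed cover of $S$. When two of these sets meet, the corresponding points are adjacent by (1).

For c), cut a path of length at most 1 into $k$ equal pieces. By (1), partners of consecutive cut points are within $1+1/k$ of each other. Together with b), this gives the first inclusion. Conversely, each jump moves a partner by at most $2+1/k$, and $k(2+1/k)=\lambda$.

The first claim of d) follows from b) and c). For the second, partners of points outside $N(y)$ are at distance more than 1 from $x$. A path of length at most 2 between two of them cannot pass through $x$. □

We also need to know which cycles fit in a ball centered at $x$. A loop of length $l$ has a point at distance at least $l/2$ from $x$. Any other cycle has an edge $e=uu'$ whose interior avoids $x$. The point of $e$ farthest from $x$ is at distance
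$$\tfrac12\big(l(e)+d_X(x,u)+d_X(x,u')\big)\ge b.\tag{2}$$
Call a loop *short* if its length is at most $2\lambda+2$. Short loops occur only in setting (A). We conclude that balls of radius less than $b/2$ are trees, and that the only cycles in $B(x,\lambda+1)$ are short loops. The latter ball contains the image of $N(y)$ when $x\sim y$.

### 5.2 Unrolling the data

In setting (A), call a component of $G-N(y)$ *small* if its $d_Y$-diameter is at most 5. The *cell* $Q(y)$ is the union of $N(y)$ and the small components. In setting (B), put $Q(y)=N(y)$. Cells are connected.

A loop $L$ is *absorbed* if it has length at most 12 and $Y(L)$ lies in a cell. Every short loop is absorbed. Indeed, let $y$ be a partner of its vertex. By Lemma 1d), a component of $G-N(y)$ that meets $Y(L)$ has all its partners on $L$, so it is small.

**LEMMA 2.** *There is a family $\mathcal L$ of loops of length at most 12, containing the absorbed loops and empty in setting (B), with the following properties.*

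*i) Modulo $\mathcal L$, closed walks in a cell have null-homotopic images, and all walks in a cell have images of bounded reduced length.*

*ii) Let $L\in\mathcal L$ be non-absorbed. Modulo absorbed loops, some closed walk in a cell has an image freely homotopic to $L$, and its subwalks have images of bounded reduced length.*

PROOF. In setting (B), the image of a cell lies in the tree $B(x,\lambda+1)$, and no loop is absorbed. So assume (A).

Fix $x\sim y$, and let $D$ be a small component of $G-N(y)$ or the empty set. Let $U$ be the union of the components of $X\setminus B(x,3)$ whose partners lie in $D$. By (1), $U$ has diameter at most 6. Put $E=B(x,4)\cup U$. Every point of $E$ is joined to $x$ within $E$ by a path of length at most 9.

The image of $N(y)\cup D$ lies in $E$. To see this, take an image point $p\notin B(x,4)$. It is within 1 of $f(z)$ for some $z\in N(y)\cup D$. Then $p$ and $f(z)$ lie in the same component of $X\setminus B(x,3)$, so $z\in D$ and $p\in U$.

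*Every cycle in $E$ is a loop.* Otherwise, take an edge $e=uu'$ of the cycle as in (2), with $d_X(x,u)\ge d_X(x,u')$. Then $d_X(x,u)>3$. The half of $e$ next to $u$ avoids $B(x,3)$ and contains the farthest point of $e$, so it lies in $U$. The vertex $u$ meets at least three distinct edges. Hence it meets an edge $e'\ne e$ whose interior avoids $x$. A half of $e'$ next to $u$ also avoids $B(x,3)$, so it too lies in $U$. But the midpoints of $e$ and $e'$ are more than 6 apart, a contradiction.

*Loops in $E$ have length at most 12.* Let $L\subset E$ be a loop of length $l>8$. The set $L\setminus B(x,3)$ is connected, has length at least $l-6$, and contains a point outside $B(x,4)$. It therefore lies in $U$. This gives $\min(l-6,l/2)\le6$, so $l\le12$.

*At most one loop in $E$ is non-absorbed.* Suppose that $L$ and $L'$ are two such loops, with $x$ not interior to $L'$. Both are longer than 8. Both meet $B(x,3)$, since otherwise their partners would lie in $D$. The ball then contains the vertices of both loops, so these are one vertex $v$. The arc $L\setminus B(x,3)\subset U$ avoids $v$ and is longer than 2, so it has a point at distance more than 2 from $v$. The midpoint of $L'$ also lies in $U$, at distance more than 4 from $v$. This contradicts the diameter bound.

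Suppose now that $E$ contains a non-absorbed loop $L$, and let $p$ be its farthest point from $x$. Then $Y(B(p,1))\subset D$. Lift the images of walks in $N(y)\cup D$ to the infinite cyclic cover of $E$ that unrolls $L$. A walk that passes over a lift of $p$ has a vertex within 1 of that lift. There are two cases.

- No walk has vertices within 1 of two different lifts of $p$. Then all walks wind a bounded amount around $L$. Closed walks have winding number zero, since they can be repeated.
- Some walk does. We then put $L$ in $\mathcal L$. A shortest such walk passes over no third lift, so the two lifts are consecutive. Close it up by a walk in $Y(B(p,1))$, whose image lies in the tree $B(p,3)$. The resulting walk winds once around $L$ and satisfies ii).

Do this for all $y$ and $D$, and add the absorbed loops to $\mathcal L$. Then i) holds in each set $N(y)\cup D$. It extends to $Q(y)$ because $N(y)$ is connected and distinct small components are not adjacent. □

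Let $X_0$ be $X$ with the interiors of the loops in $\mathcal L$ removed. Let $\tilde X$ be the cover of $X$ defined by the normal subgroup generated by $\mathcal L$. It consists of the universal covering tree $\tilde X_0$ with copies of these loops attached.

Let $\tilde G$ be the cover of $G$ defined by the normal subgroup generated by closed walks in cells. This cover depends only on the data.

**LEMMA 3.** *The map $f_*:\pi_1(G)\to\pi_1(X)$ is onto. Its kernel lies in the normal subgroup generated by closed walks in the sets $N(y)$. The cover $\tilde G$ is the pullback of $\tilde X$ under $f$.*

PROOF. Cut a path in $X$ into pieces of length at most 2. Choose partners of the cut points and endpoints. For each piece $\sigma$, join the chosen partners by a walk in $Y(\sigma)$. We call the result a *trace* of the path.

The piece $\sigma$ and the image of its walk lie in the ball of radius 3 around the midpoint of $\sigma$. So do the shortest paths joining their corresponding endpoints. This ball is a tree, so $f_*$ is onto.

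Also, $Y(\sigma)\subset N(y)$ for any partner $y$ of that midpoint. Hence, modulo closed walks in the sets $N(y)$, a trace is unchanged when we choose other walks, change the partner of a cut point, add a cut point, or cancel a backtrack of length at most 2. It thus depends only on its endpoints and on the homotopy class of the path. Every walk is a trace of its own image, which proves the claim about the kernel.

Finally, the subgroup defining $\tilde G$ contains this kernel. By Lemma 2, and by taking traces of the absorbed loops, $f_*$ maps it onto the subgroup defining $\tilde X$. □

We obtain a common deck group $\Gamma$ and an equivariant lift $\tilde f:\tilde G\to\tilde X$. Write $\tilde x\sim\tilde y$ if $x\sim y$ and $\tilde x$ is within 1 of $\tilde f(\tilde y)$. Let $N(\tilde y)$ be the lift of $N(y)$ through $\tilde y$.

*Lemma 1 also holds in the covers.* Parts a) and b) lift because closed paths of length at most 6 in $X$ are null-homotopic. The first inclusion in c) follows from b). For the second, all cycles of $B(x,\lambda+1)$ belong to $\mathcal L$, so this ball lifts homeomorphically, preserving distances to its center. Part d) follows as before.

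We record what Lemma 3 gives for homology. Let $Z(S)$ be the cycle space over $\mathbb F_2$ of a set $S\subset Y$, and put
$$Z=Z(Y),\qquad Z_0=\sum_yZ(N(y)),\qquad Z_1=\sum_yZ(Q(y)),\qquad W_t=Z_0+Z(Y\setminus N(t)).$$
Then $f$ identifies $Z/Z_1$ with $H_1(X_0;\mathbb F_2)$. For an edge $e$ of $X$, let $c_e:Z\to\mathbb F_2$ give the coefficient of $e$ in the homology class of the image. We have
$$W_t\subset\ker c_e\quad\text{if $t$ has a partner on $e$ and $e$ is not a short loop,}\tag{3}$$
$$W_t\supset\ker c_e\quad\text{if $t$ is a partner of the midpoint of $e$ or of a leaf on $e$.}\tag{4}$$
For (3), the images of each $N(y)$ and of $G-N(t)$ all miss some point of $e$. For (4), the cycles of $X$ that do not use $e$ have traces outside $N(t)$, and $Z_0$ contains every cycle with null-homologous image.

### 5.3 Locating leaves and loops

*Definition 3.* In setting (A), a set $S\subset Y$ *has a swap* if two tokens can exchange positions by moving, one at a time, along edges of $G$ inside $S$. At all times their positions $z,z'$ must satisfy $z\notin N(z')$ and $z'\notin N(z)$.

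**LEMMA 4.** *If the image of $S$ lies in a subset of $X$ homeomorphic to an interval, then $S$ has no swap. For every loop $L$, the set $Y(L)$ has a swap.*

PROOF. By Lemma 1d), the image of the moving token never meets that of the resting one. In an interval their order is therefore preserved.

On $L$, rotate a pair of antipodal points by half a turn. They stay more than 3 apart, so all pairs of their partners are admissible positions. The closed cover argument of Lemma 1b), applied to the time interval, shows that these pairs are connected by token moves. □

*Definition 4.* A *cap* with *center* $t$ is a set $K=Y\setminus M$, where $M$ is a component of $G-N(t)$ such that $Z(M)+Z_1=Z$.

Let $w$ be a leaf or the midpoint of a loop in $\mathcal L$, and fix a partner $t_w$ of $w$. The set $X\setminus B(w,\lambda)$ is nonempty and connected, and it contains every cycle of $X_0$. Taking for $M$ the component containing its partners gives a cap $K_w$ with center $t_w$. All partners of $K_w$ lie in $B(w,\lambda)$.

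For an arbitrary cap $K$ with center $t$, put $x=f(t)$. Let $S_K$ be the complement in $X$ of the component of $X\setminus\{x\}$ that contains the partners of $M$. That component has a point at distance exactly 1 from $x$.

**LEMMA 5.** *We have $Y(S_K\cup B(x,1))\subset K$, and no cycle of $X_0$ meets $S_K$. Either $x$ lies on a loop of $\mathcal L$, or $S_K$ contains a leaf or a loop of $\mathcal L$.*

PROOF. The inclusion follows from Lemma 1. The image of $M$ avoids $S_K$ and carries all of $H_1(X_0;\mathbb F_2)$, which gives the second claim.

If $x$ is on no loop of $\mathcal L$, it is therefore on no cycle. So $x$ is a leaf, or $S_K$ is a connected graph larger than a point. In the latter case, $S_K$ contains a loop of $\mathcal L$ or is a tree with a leaf other than $x$. □

In setting (A), a cap $K$ with center $t$ is a *leaf cap* if $\operatorname{diam}K\le4$, $W_t=Z$, and $B_Y(t,5)$ has no swap. In setting (B), every cap is a leaf cap. Choose a maximal family of pairwise disjoint, inclusion-minimal leaf caps. Their centers are the *leaf terminals*.

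**LEMMA 6.** *No center of a leaf cap is mapped to a loop of $\mathcal L$. If $X$ is not a segment, the leaf terminals correspond one-to-one to the leaves, and each is mapped to within $\lambda-1$ of its leaf. A segment has one or two leaf terminals.*

PROOF. For a leaf $w$, the cap $K_w$ is a leaf cap. In setting (A), the diameter bound follows from (1), and $W_{t_w}=Z$ follows from (4). There is no swap because the image of $B_Y(t_w,5)$ lies in the interval $B(w,6)$.

Let $K$ be any leaf cap, with center $t$ and $x=f(t)$. In setting (A), $x$ is on no loop. A short loop would give a swap in $B_Y(t,5)$, and any other loop would give $W_t\ne Z$ by (3). Moreover, $S_K\cup B(x,1)$ has diameter at most 5, so $S_K\subset B(x,4)$. A loop in $S_K$ would again give a swap in $B_Y(t,5)$. In both settings, Lemma 5 now shows that $S_K$ contains a leaf $w$.

If $d_X(x,w)>\lambda-1$, then $S_K\cup B(x,1)$ strictly contains $B(w,\lambda)$, and so $K\supsetneq K_w$. A minimal $K$ thus has $d_X(x,w)\le\lambda-1$, and we associate it with $w$. Minimal caps associated with $w$ all contain $t_w$. There is at least one, because $K_w$ contains no partner of another leaf.

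It remains to show that minimal caps of different leaves are disjoint when $X$ is not a segment. Let $K$ be associated with $w$, and let $w'$ be another leaf. The partners of $X\setminus B(w,2\lambda-1)$ lie in one component of $G-N(t)$. This component must be $M$, since otherwise $K\supsetneq K_{w'}$. So all partners of $K$ lie in $B(w,2\lambda-1)$, and these balls are disjoint for different leaves. □

The rest of this subsection concerns setting (A). A *loop cap* is a cap $K$ with center $t$ such that $K\subset B_Y(t,4)$ and $K$ contains no center of a leaf cap. A *seed* is a center of an inclusion-minimal loop cap.

A point $y$ *opens* a seed $t$ if $t\in N(y)$, or if the component of $t$ in $G-N(y)$ has no swap. Two seeds are in the same *group* if some point opens both.

For each group we form a graph $H$. Its vertices are the centers of the loop caps that contain a seed of the group. Two vertices $t,t'$ are adjacent if $d_Y(t,t')\le5$ or $W_t+W_{t'}\ne Z$.

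**LEMMA 7.** *Every seed is mapped to a loop of $\mathcal L$. The groups correspond one-to-one to the vertices carrying such loops. The number of loops of $\mathcal L$ at a vertex equals $\vartheta(H)$ for its group.*

PROOF. If $w$ is the midpoint of $L\in\mathcal L$, then $K_w$ is a loop cap, by (1) and Lemma 6. It therefore contains a seed, which is mapped to $L$.

Let $K$ be any loop cap, with center $t$ and $x=f(t)$. The set $S_K$ contains no leaf, and all partners of $K$ lie in $B(x,5)$. Suppose that $x$ is on no loop of $\mathcal L$. By Lemma 5, $S_K$ contains such a loop, whose vertex $v$ satisfies $d_X(x,v)<2$. No other vertex lies in $S_K$. So $v$ has just one edge outside $\mathcal L$, and $S_K$ consists of the segment $[x,v]$ of that edge and the loops at $v$. We call such a center *outer*. Its cap strictly contains $K_w$ for the midpoint $w$ of any of these loops, so it is not minimal. This proves the first claim.

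Whether or not $t$ is outer, we have associated a vertex $v$ with $K$. A loop at another vertex is more than 4 away from $x$, so its partners lie in one component of $G-N(t)$. Its midpoint is outside $B(x,5)$, so this component is $M$. Thus $K$ contains only seeds mapped to loops at $v$.

Next, let $s$ be a seed mapped to a loop $L$ at $v$. Lemmas 1d) and 4 give the following:
$$\text{every partner of $v$ opens $s$;}\qquad\text{if $y$ opens $s$, then $B(f(y),3)$ meets $L$.}\tag{5}$$
A ball of radius 3 cannot meet loops at two different vertices. This proves the claim about groups.

Finally, suppose that $v$ carries $q$ loops of $\mathcal L$. The points $t_w$ for their midpoints are vertices of $H$. They are pairwise more than 5 apart, and by (4) any two of their spaces $W_{t_w}$ sum to $Z$. They form an independent set of size $q$.

The vertices of $H$ mapped to one loop form a clique. This follows from (1) if the loop is short, and from (3) otherwise. An outer center is adjacent to every other vertex of $H$. Indeed, its cap contains all vertices mapped to the loops at $v$, and of two outer centers, the one mapped nearer to $v$ lies in the cap of the other. So $q$ cliques cover $H$, and $\vartheta(H)=q$. □

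We choose one seed from each group as its *loop terminal*.

### 5.4 Reconstructing the graph structure

Let $\Omega$ consist of the ends of $\tilde G$ and all lifts of terminals. The equivariant map $\tilde f$ is a quasi-isometry, so it identifies the ends of $\tilde G$ with those of $\tilde X$. We locate the terminals in $\tilde X$ by $\tilde f$.

*Definition 5.* The partition $\Pi(\tilde y)$ of $\Omega$ groups together the elements that lie in the same component of $\tilde G-N(\tilde y)$. Each terminal in $N(\tilde y)$ forms a class by itself.

For comparison, build a tree $T$ from $\tilde X_0$ by adding one *virtual* pendant edge at each vertex that carries loops and has degree at least 2 in $\tilde X_0$. A *branch vertex* is a vertex of degree at least 3 in $T$.

Suppose that there is a branch vertex. Then $T$ has no vertices of degree 2, and Lemmas 6 and 7 identify $\Omega$ with its ends and leaves. For a branch vertex $v$, let $\Pi(v)$ be the partition of $\Omega$ by the components of $T\setminus\{v\}$.

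**THEOREM 5 (VERTEX INFERENCE).**

*i) If $\tilde y$ is a partner of a branch vertex $v$, then $\Pi(\tilde y)=\Pi(v)$.*

*ii) If $\Pi(\tilde y)$ has at least three classes, then $\Pi(v)$ refines it for exactly one branch vertex $v$. This vertex is within $\lambda$ of $\tilde f(\tilde y)$.*

PROOF. Let $\tilde x\sim\tilde y$, and suppose that $B(\tilde x,\lambda)$ contains a branch vertex $v$. A class of $\Pi(v)$ with more than one element lies beyond an edge $vu$, where $u$ is another branch vertex. The part of $\tilde X$ beyond this edge is connected and more than $2\lambda$ away from $v$, so it avoids $B(\tilde x,\lambda)$. By Lemma 1d), $\Pi(v)$ refines $\Pi(\tilde y)$.

If $\tilde x=v$, the converse also holds. Elements of different classes of $\Pi(v)$ lie in different components of $\tilde X\setminus\{v\}$, unless one of them is a terminal located at $v$. Such a terminal belongs to $N(\tilde y)$. This proves i).

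Now suppose that $B(\tilde x,\lambda)$ contains no branch vertex. It then lies in a component $V$ of the complement of the branch vertices in $\tilde X$. If $V$ is an open edge between two branch vertices, it contains no element of $\Omega$, and its complement has two components. Otherwise $V$ contains at most one element of $\Omega$, and its complement is connected. In both cases $\Pi(\tilde y)$ has at most two classes. This gives existence in ii).

For distinct branch vertices $u$ and $v$, some class of $\Pi(u)$ and some class of $\Pi(v)$ together cover $\Omega$. A common coarsening therefore has at most two classes, which gives uniqueness. □

PROOF OF THEOREMS 1 AND 2. Suppose first that there is a branch vertex. By Theorem 5, the finest partitions $\Pi(\tilde y)$ with at least three classes are exactly the partitions $\Pi(v)$. Two branch vertices are adjacent exactly when their partitions have complementary classes. A terminal is adjacent to $v$ in $T$ exactly when it is a singleton class of $\Pi(v)$. The data thus determine $T$, the action of $\Gamma$, and the finite graph $T/\Gamma$.

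Consider a loop terminal $t$ adjacent to a branch vertex $u$. We claim that its edge is virtual exactly when some $y$ that opens $t$ has a lift with $\Pi(\tilde y)=\Pi(u)$. If the edge is virtual, a partner of $u$ has this property by (5). If it is not, the loop of $t$ is more than 6 away from the projection of $u$. Theorem 5ii) and (5) then exclude such a $y$.

Contracting the virtual edges gives $X_0$. Attaching the numbers of loops supplied by Lemma 7 gives $X$.

If there is no branch vertex, then $|\Omega|\le2$ and no partition has three classes. In this case $X_0$ is a circle if there is no terminal. It is a point if the only terminal is a loop terminal, and a segment otherwise. We attach the groups of loops to distinct vertices of $X_0$. □

### 5.5 Reconstructing the metric

PROOF OF THEOREM 3. The hypotheses imply setting (B) with $k=1$, so $\mathcal L$ is empty.

A *hop* goes from $y$ to a point $z$ in the component of $y$ in the subgraph $B_Y(y,\rho)$. It has weight $d_Y(y,z)+1$ and is represented by a walk in that component. The image of this walk lies in the tree $B(f(y),\rho+2)$. By (1), its reduced length is at most the weight of the hop.

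Conversely, take a path of length $s$ between the images of two data points, and cut it into at most $s/(\rho-1)+1$ pieces of length at most $\rho-1$. Partners of the cut points give a sequence of hops with homotopic image. Each weight exceeds the length of its piece by at most 2, so the total weight is at most $\mu s+2$.

Assume that $X$ has a branch vertex, and let $e=uv$ be an edge of length $l$. Choose points $\tilde y_u,\tilde y_v$ representing the endpoints of a lift of $e$: a terminal for a leaf, and a point with the correct partition for a branch vertex. Their images are within 3 of these endpoints. Let $\gamma$ be the projection of a walk between them.

Let $\Delta$ be the least weight of a hop sequence from $y_u$ to $y_v$ whose walk $\gamma'$ satisfies $\gamma+\gamma'\in\ker c_e$. By the previous paragraph, $\Delta\le\mu(l+6)+2$. On the other hand, a lightest sequence yields a path from $u$ to $v$ of length at most $\Delta+6$ that traverses $e$ an odd number of times. Hence $\hat l=\Delta+6$ satisfies
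$$l\le\hat l\le\mu l+6\mu+8.\tag{6}$$

The data determine $\ker c_e$. It equals $Z$ if $e$ ends at a leaf. Otherwise, consider the points $\tilde y$ whose partition consists of the two sides of the lifted edge. They include the partners of its midpoint. All of them are mapped into the edge: a point within 2 of a leaf cuts off at most one terminal, and any other point outside the edge separates two elements on the same side. By (3) and (4), $\ker c_e$ is the largest of their spaces $W_y$. We then find $\Delta$ by a shortest path computation that keeps track of one parity bit.

For a circle, let $\Delta$ be the least weight of a closed hop sequence whose cycle is outside $Z_0$. For a segment, let $\Delta$ be the largest weighted hop distance between two points. In both cases $l-2\le\Delta\le\mu l+2$, so (6) holds again.

The homeomorphism that is linear on each edge satisfies the theorem, by (6) and $l\ge b$. □

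## 6. LOWER BOUNDS

We return to the original units. Each example comes from averaging two graph metrics.

**LEMMA 8.** *Let $0<\varepsilon_0<\varepsilon$ and $R_0>\max(R,\varepsilon_0)$. Let $P$ be a compact correspondence between metric graphs $X$ and $X'$, and let $d,d'$ be their distances, viewed as functions on pairs of points of $P$. Suppose that $|d-d'|\le2\varepsilon_0$ whenever $\min(d,d')\le R_0-\varepsilon_0$. Then $X$ and $X'$ have a common finite $(\varepsilon,R)$-approximation.*

PROOF. The function $\delta=\min(R_0,(d+d')/2)$ is a metric on $P$. The hypothesis gives $\delta\le\min(d,d')+\varepsilon_0$. If $\delta<R_0$, then $\delta$ is the average of $d$ and $d'$, so it is within $\varepsilon_0$ of both. If $d<R_0=\delta$, then $d\le\delta\le d+\varepsilon_0$. Thus $|d-\delta|\le\varepsilon_0$ whenever $\min(d,\delta)<R_0$, and likewise for $d'$.

Choose $\eta>0$ with $2\eta<\min(\varepsilon-\varepsilon_0,R_0-R)$. Let $Y$ be a finite $\eta$-net of $P$ for $\max(d,d')$, equipped with the metric $\delta$. Pair each net point with the coordinates of the points of $P$ within $\eta$ of it. This changes $d$ and $d'$ by at most $2\eta$, so both pairings satisfy Definition 1. □

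PROOF OF THEOREM 4. For i), put $\varepsilon_0=b/6$ and take it as the unit of length. Let $X'=[-7,7]$. Let $X$ be the segment $[-6,6]$ with a loop of length 6 attached at 0. Pair $s\in[0,6]$ with $s+1$, and $s\in[-6,0]$ with $s-1$. Parametrize the loop by $\theta\in[0,6]$, and pair it with points $u\in[-1,1]$ along the staircase
$$\big([0,2]\times\{1\}\big)\cup\big(\{2\}\times[0,1]\big)\cup\big([2,4]\times\{0\}\big)\cup\big(\{4\}\times[-1,0]\big)\cup\big([4,6]\times\{-1\}\big).$$
We check that $|d-d'|\le2$ in all three cases.

- For two pairs on the segment, $d'-d$ is 0 or 2.
- For two pairs on the staircase, $d'\le2$ and $d\le3$. If $d>2$, then $|\theta-\theta'|>2$, which forces $d'\ge1$.
- For one pair of each kind, put $h=\min(\theta,6-\theta)$. Then $d=|s|+h$ and $d'=|s|+1\pm u$. So $|d-d'|\le|h-1|+|u|\le2$, because $u=0$ whenever $h>2$.

Lemma 8 now applies. The resulting space has diameter less than $13\varepsilon$, so it also satisfies condition $(\star)$ throughout the range $R>30\varepsilon$ of [1].

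For ii) and iii), choose $\varepsilon_0<\varepsilon$ and $R_0>\max(R,\varepsilon)$ so that $2\nu\varepsilon_0\ge b$, where $\nu=(R_0+\varepsilon_0)/(R_0-\varepsilon_0)$. This holds when both are close enough to their limits. Let $X'$ be a star with four legs of length $\varepsilon_0+b$. Let $X$ have a central edge of length $2\nu\varepsilon_0$, with two legs of length $b$ at each end.

Define a surjection $X'\to X$ as follows. Send the center of the star to the midpoint of the central edge. Stretch the initial segments of length $\varepsilon_0$ of two legs onto one half of that edge, and those of the other two legs onto the other half. Map the remainders isometrically onto the four legs of $X$.

On the graph of this map, $d\le\nu d'$ and $d'\le d+2\varepsilon_0$. Since $(\nu-1)(R_0-\varepsilon_0)=2\varepsilon_0$, Lemma 8 applies. □

## 7. CONCLUSION AND FUTURE WORK

The homeomorphism type of a metric graph can be recovered in polynomial time when its edges are longer than $6\varepsilon$ and distances are reliable up to $5\varepsilon$. The first constant is optimal. We do not know whether the second is: for $2\varepsilon\le R<5\varepsilon$, our results place the threshold for graphs with loops between $6\varepsilon$ and $8\varepsilon$.

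It would also be useful to lower the exponent of the running time, and to avoid the Lovász number, which is needed only when there may be loops of length at most $8\varepsilon$.

## APPENDIX

### A. RUNNING TIME

Let $n=|Y|$. There are at most $n$ cells and $n^2$ caps. Swaps are detected by a search on ordered pairs of points. So Section 5.3 needs only graph searches, linear algebra over $\mathbb F_2$, and at most $n$ evaluations of $\vartheta$. It remains to carry out Section 5.4 without building the infinite graph $\tilde G$.

**Building balls of the cover.** A *step* $(z,Q,z')$ consists of a cell $Q$ and two of its points. It stands for any walk from $z$ to $z'$ in $Q$. A *chain* is a sequence of consecutive steps. We allow two *moves*:

1. Merge two consecutive steps with the same cell, or split a step in the reverse way.
2. Replace $(z,Q,z')$ by $(z,Q',z')$, if $z$ and $z'$ are connected in $Q\cap Q'$.

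Moves preserve the endpoint of the lift of a chain to $\tilde G$.

**LEMMA 9.** *For every $m$ there is an $m'$, depending only on $m$ and $k$, with the following property. If two chains of at most $m$ steps have lifts with the same endpoints, then they are connected by moves through chains of at most $m'$ steps.*

PROOF. In this proof, bounds may depend on $m$. A trace with $j$ pieces is a chain with $j$ steps. Each change of trace in the proof of Lemma 3 is achieved by moves that use boundedly many extra steps. The trace of an absorbed loop can be merged into one trivial step and then dropped.

Two paths of bounded length that are homotopic modulo absorbed loops differ by insertions and deletions of backtracks and of such loops, during which the lengths stay bounded. Their traces with the same endpoints are therefore connected through bounded chains.

Now take a step $(z_0,Q,z_j)$ and a walk $z_0,\dots,z_j$ in $Q$. Split off its edges one at a time, starting with the last. Each edge is a trace of its image. We can thus maintain a chain consisting of $(z_0,Q,z_i)$ followed by a trace of a shortest path homotopic to the image of $z_i,\dots,z_j$. These chains stay bounded as long as the reduced lengths do.

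Apply this first to the closed walks of Lemma 2ii), working modulo absorbed loops. It connects a trivial step to a trace of $L$, conjugated by a path of bounded length. Hence the traces of all loops in $\mathcal L$ can be inserted and deleted, and the preceding arguments hold modulo $\mathcal L$.

By Lemma 2i), every step can now be converted into a trace of a path of bounded length. The two given chains become traces of bounded paths that are homotopic modulo $\mathcal L$, so they are connected through bounded chains. □

There are $n^{O(m')}$ chains with at most $m'$ steps. We can therefore build any ball of bounded radius in $\tilde G$ in polynomial time, where distance is the least number of steps in a chain. By Lemma 2i) and the construction of traces, this distance is bounded exactly when the distance between the images in $\tilde X$ is bounded.

**Comparing partitions.** Let $\tilde y$ and $\tilde y'$ be at bounded distance. Let $B\subset\tilde X$ be a ball of bounded radius containing the $\lambda$-balls around their images.

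A point more than $4\lambda$ away from $B$ shares its component of $\tilde X\setminus B$ with an element of $\Omega$. To see this, move to the nearest point of $\tilde X_0$, and continue away from $B$ to an end or a leaf of that tree. The terminal of such a leaf is within $2\lambda$ of it. (We may assume that there is a branch vertex. The other cases are recognized beforehand: $\dim Z/Z_1=0$ with at most two terminals, or $\dim Z/Z_1=1$ with none.)

Take a sufficiently large bounded $m$. Replace $\Omega$ by the terminals within distance $m$ of $\tilde y$, together with all points at distance exactly $m$. Every omitted element of $\Omega$ is connected to one of the added points outside $N(\tilde y)\cup N(\tilde y')$. By the previous paragraph, every added point is connected in the same way to an element of $\Omega$. The replacement thus preserves the classes of both partitions and the pattern of their intersections.

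Connectivity among these points, after deleting $N(\tilde y)$ or $N(\tilde y')$, can be decided in a ball of bounded radius. Indeed, an excursion of a walk beyond radius $m$ has its image in one component of $\tilde X\setminus B$. The images of its endpoints are joined in that component by a simple path. This path has bounded length, because $\tilde X$ is a tree with loops of length at most 12 attached. Its trace can replace the excursion.

**Finding vertices and edges.** By Theorem 5, two points with comparable partitions of at least three classes are at bounded distance. Local comparisons therefore identify the finest partitions and their $\Gamma$-orbits. Fix one representative point for each orbit.

Let $A$ be a class at a branch vertex $u$, other than a single terminal, and let $uv$ be the corresponding edge. By Lemma 1d), partners of points of this edge more than $\lambda$ away from both endpoints have the partition $\{A,\Omega\setminus A\}$. We can thus pass from the representative of $u$ to that of $v$ by jumps of bounded length, through points that have $A$ or $\Omega\setminus A$ as a class. The vertex $v$ is the only branch vertex with class $\Omega\setminus A$.

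This search commutes with $\Gamma$, so it can be run on states up to deck transformations. A state consists of a point of $Y$, one class of the partition at its lift, and a bit recording whether that class is $A$ or its complement. There are polynomially many states. The search yields the edges of $T/\Gamma$, as well as the walks $\gamma$ and the spaces $W_y$ needed in Section 5.5. This proves the time bounds in Theorems 1–3.
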